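\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\vbar}{\bar v}
\newcommand{\sumw}{\Sigma_{\mathrm w}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{var}}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Paying Only for the Switches:\\
The Exact Order of the Cost of Certifying a Scaling Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-of-$k$ scaling curve can guide the choice of a sampling budget only if its error bars hold at all budgets together. Sarkar and Baichoo found how many generated answers such a band costs on a fixed benchmark, up to polylogarithmic factors. We remove those factors. For $M$ questions, $K$ budgets, half-width $\eps$, error probability $\delta$ and summed within-question variance at most $s$, the minimax cost is
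\[
\Theta\Bigl(\frac{K\log(1/\delta)}{\eps}+\min\Bigl\{M,\frac{\log(1/\delta)}{\eps^2}\Bigr\}+\frac{s\log(1/\delta)}{\eps^2}\Bigr),
\]
with universal constants. One audit attains it without knowing $s$, and at fixed $\delta$ its number of labels is within $O((\log\log K)^3)$ of optimal. The audit rests on a branching estimator that spends answers only where the selected answer switches between right and wrong. We then find the cost, again up to constants, when the variance $\Gamma$ under the best allocation of answers to questions is also bounded. This gives the minimax price of learning that allocation at finite precision. The price contains a new term, of order $(K^2M\Gamma/\eps^4)^{1/3}$ at fixed $\delta$, and it can lie polynomially far from both the earlier upper bound and the earlier lower bound.
\end{abstract}

\section{Introduction}

A language model can be made more accurate by drawing $k$ answers to a question and keeping the one a verifier ranks first. The benchmark accuracy of this rule, plotted for $k=1,\dots,K$, is a scaling curve. Whoever picks a budget from the plot has compared all of its points, so the error bars must hold jointly. We ask how many answers must be generated to guarantee them.

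\citet{sb} posed this question for a fixed list of $M$ questions. Their main result, Theorem~4 of that paper, is that half-width $\eps$ costs
\begin{equation}\label{eq:old}
\widetilde\Theta\bigl(K/\eps+\min(M,\eps^{-2})+s/\eps^2\bigr)
\end{equation}
answers, where $s$ bounds a sum of within-question variances over budgets. Two things remain unknown. First, the tilde hides several logarithms. The bound for their multilevel audit multiplies the last term by $\log^2K$ and by a further logarithm from a union bound, and their paired audit pays one logarithm and a start-up of order $KM$. Second, they show that at a fixed benchmark, as $\eps\to0$, a smaller variance $\Gamma$ takes the place of $s$. It is about twelve times smaller on their data. Reaching it requires learning which questions are noisy, and they leave open how to do this economically at a given precision.

The first gap is more than bookkeeping. If the variance at budget $k$ is $\vbar_k$, the best division of effort among dyadic levels $a$ gives the multilevel bound $(\sum_a\sqrt{a\vbar_a})^2/\eps^2$. When $\vbar_k$ is proportional to $1/k$, this exceeds $s/\eps^2$ by a factor of order $\log K$, even with known variances and no union bound. We remove the factor with a different estimator.

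\paragraph{What the curve costs exactly.} Our results are the following.
\begin{itemize}[leftmargin=*]
\item \emph{No hidden logarithms} (Theorem~\ref{thm:exact}). We determine the minimax number of answers up to a universal constant, including its dependence on $\delta$. The same audit reduces the gap for labels from a polynomial in $\log\{K/(\eps\delta)\}$ to $O((\log\log K)^3)$ at fixed $\delta$.
\item \emph{A branching estimator} (Proposition~\ref{prop:branch}). By exchangeability, the answer that will change the winner's label can be drawn first. One draw then usually shows that no long path is needed.
\item \emph{The price of learning the allocation} (Theorem~\ref{thm:learn}). We add a bound on $\Gamma$ to the class and again find the minimax cost up to a constant. Two new terms appear, one for finding the noisy questions and one for covering many scales at once.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:exact} states the exact price, Section~\ref{sec:branch} builds the estimator behind it, and Section~\ref{sec:learn} treats the allocation. The longer proofs are in Appendices~\ref{app:tools}--\ref{app:lower}.

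\section{The problem}\label{sec:model}

\paragraph{Answers and winners.} We use the model of \citet{sb}. At each question $x\in\{1,\dots,M\}$, answers are independent draws from an unknown law $P_x$. An answer has a real score and a label $Y\in\{0,1\}$, its correctness. A path is a sequence of answers at one question. Its winner $Z_k$ at budget $k$ is the highest-scoring of the first $k$ answers, and $W_k$ is the label of $Z_k$. Write $\av f=M^{-1}\sum_xf(x)$. The target is
\[
\theta_k=\av{p_k},\qquad p_k(x)=\E(W_k\mid x),\qquad 1\le k\le K.
\]
We break ties with independent uniform keys. Answers with the same score have the same conditional probability of being correct, so this leaves every $p_k(x)$ unchanged.

\paragraph{Audits.} An audit adaptively generates answers at questions of its choice, sees their scores, queries some labels, and stops. It is \emph{valid} if at every law it returns intervals of width at most $2\eps$ that contain $\theta_1,\dots,\theta_K$ jointly with probability at least $1-\delta$. It uses $N$ answers and $m$ labels. The minimax cost over a class is the infimum, over valid audits, of the supremum of $\E N$ over the class. Throughout,
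\[
0<\eps\le1/32,\qquad0<\delta\le1/4,\qquad L=\log(1/\delta),\qquad T=L/\eps^2,
\]
and $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

\paragraph{Variances.} Put $\sigma_k^2(x)=p_k(x)\{1-p_k(x)\}$, $\vbar_k=\av{\sigma_k^2}$ and
\[
\sumw=\sum_{j\le K}\max_{j\le k\le K}\vbar_k,\qquad
V=\sum_{k\le K}\vbar_k\le\sumw,\qquad
\Phi=\sum_{k\le K}\frac{\vbar_k}k .
\]
For $0\le v\le1/4$ and $0\le s\le Kv$, the class $\mathcal C(M,K,v,s)$ consists of the laws with continuous score distributions, $\max_{k\le K}\vbar_k\le v$ and $\sumw\le s$. Finally, $H_K=\sum_{j\le K}1/j$ and $D=\lceil\log_2\log_2(4K)\rceil$.

\section{The exact price on a fixed list}\label{sec:exact}

Let $R_j$ indicate that answer $j$ of a path is a record, meaning that it outscores all earlier answers. Let $I_j=\ind\{W_j\ne W_{j-1}\}$ indicate a \emph{switch}, so that $I_j\le R_j$. At a fixed question, the relative order of any number of answers is uniform and independent of their sorted list, labels included. Hence the $R_j$ are independent with means $1/j$ \citep{renyi}. Moreover, $I_j$ is independent of $(R_1,\dots,R_{j-1})$, because it depends only on answer $j$ and the sorted list of its predecessors.

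\begin{lemma}[Switches]\label{lem:switch}
Fix a question and let $\phi_j=\E I_j$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For $1\le a\le j/2$, $\phi_j\le(j-1)\sigma_a^2/a^2$. In particular $j\phi_j\le6\sigma_{\lfloor j/2\rfloor}^2$.
\item The number $F$ of switches at times in $(a,b]$ has $\E F^2\le\sum_{a<j\le b}\phi_j\{1+2\log(j/a)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A switch at $j$ occurs when the two best of the first $j$ answers have different labels and the best comes last. So the two best disagree with probability $j\phi_j$. Fix two disjoint sets of $a$ positions. Independently of the sorted list, the two best answers fall one in each set with probability $2a^2/\{j(j-1)\}$, and they are then the winners of those sets. These winners disagree with probability $2\sigma_a^2$, which gives (i). For (ii), take expectations in $F^2\le\sum_{a<j\le b}I_j(1+2\sum_{a<i<j}R_i)$.
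\end{proof}

Summing (i) over times and averaging over questions,
\begin{equation}\label{eq:sums}
\sum_{j=2}^{2K}j\av{\phi_j}\le12V,\qquad\sum_{j=2}^K\av{\phi_j}\le6\Phi .
\end{equation}
Thus $V$ controls how late the switches come and $\Phi$ controls how many there are. The first will be paid in answers and the second in labels.

\begin{theorem}[Exact price of a certified curve]\label{thm:exact}
\leavevmode
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item One valid audit, given only $M,K,\eps,\delta$, satisfies at every law
\[
\E N\lesssim\frac{KL}\eps+\min(M,T)+VT,\qquad
\E m\lesssim\min(M,T)+D^3\Bigl(\frac{H_KL}\eps+\Phi T\Bigr).
\]
\item The minimax cost over $\mathcal C(M,K,v,s)$ is
\begin{equation}\label{eq:exact}
\asymp\ \frac{KL}\eps+\min(M,T)+sT .
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper}. It gives the upper half of (ii) because $V\le s$ on the class. The lower half is in Appendix~\ref{app:lower}.

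\paragraph{Simultaneity is free.} The hard laws for \eqref{eq:exact} concern only $\theta_K$. Over these classes the whole band therefore costs a constant multiple of an interval for its last point. The factor $L$ multiplies two of the three terms, but the list of questions has to be read only once, however small $\delta$ is.

\paragraph{Labels.} Let $a_*=\min(v,s)$. By Theorem~4(ii) of \citet{sb}, every valid audit has, at some law of the class, an expected number of labels at least a constant depending on $\delta$ times
\begin{equation}\label{eq:labels}
H_K/\eps+\min(M,\eps^{-2})+a_*\{1+\log(s/a_*)\}/\eps^2,
\end{equation}
with the last term read as zero when $a_*=0$. On the class $\vbar_k\le\min(a_*,s/k)$, and splitting the sum at $k=s/a_*$ gives $\Phi\le a_*\{3+\log(s/a_*)\}$. At fixed $\delta$, the audit of Theorem~\ref{thm:exact} is therefore within $O(D^3)$ of \eqref{eq:labels}.

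\section{The branching estimator}\label{sec:branch}

An ordinary path learns of a switch at time $j$ only after paying for $j$ answers. Most paths contain no late switch, so most of this expense is wasted. We draw the decisive answer first and generate its predecessors only for as long as it could still cause a switch.

\paragraph{The tree.} Fix a question. A \emph{node} is a pair $(z,j)$ of an answer and a time $j\le K$. It stands for a path whose winner at time $j$ is $z$. To produce its children, draw one fresh answer $z'$, the \emph{probe}, and set $y_0=z$. For $i=1,\dots,K-j$, call step $i$ \emph{open} if
\begin{quote}
$y_0,\dots,y_{i-1}$ all have the label of $z$, while $z'$ has the other label and outscores $y_{i-1}$.
\end{quote}
At an open step, create the child $(z',j+i)$, draw a fresh answer, and let $y_i$ be the higher-scoring of that answer and $y_{i-1}$. Stop at the first step that is not open. Children reproduce by the same rule with fresh answers. Times increase along each branch, so the tree is finite. The probe needs a label only if it outscores $z$, and the answer drawn at step $i$ needs one only if it outscores $y_{i-1}$.

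\paragraph{The estimate.} Let $1\le a<K$. Draw a uniform question and a path of length $a$, and query the label of its winner $Z_a$. Grow $a$ independent trees from the root $(Z_a,a)$ and put
\[
X_k=\frac1a\sum_{\substack{\text{non-root nodes }(z,j)\\ j\le k}}\{2Y(z)-1\},\qquad a<k\le K.
\]
For a finite sequence, let $\tv X$ be the absolute value of its first term plus the sum of its absolute increments.

\begin{proposition}[Branching estimator]\label{prop:branch}
At every law, $\E X_k=\theta_k-\theta_a$ and $\E\tv X^2\le216\,V/a$. One copy of $X$ uses at most $2a+24V$ answers and at most $6$ labels in expectation.
\end{proposition}

\begin{proof}
Fix the question and put $\Omega=\sum_{j=2}^{2K}j\phi_j$, whose average is at most $12V$ by \eqref{eq:sums}.

\emph{Nodes count switches.} Consider a node $(z,j)$ and imagine the sequence $y_0,y_1,\dots$ continued for ever. It has the law of the winners of a path continued from $z$. Its scores never decrease, so if step $i$ is open then all earlier steps are open, and stopping loses no open step. The probe is independent of the sequence and can play the role of answer $j+i$. With that reading, step $i$ is open exactly when the first switch after time $j$ occurs at time $j+i$, and the new winner is then $z'$. The expected counting measure of the triples $(y_{i-1},z',j+i)$ over open steps is therefore the law of $(Z_{l-1},Z_l,l)$ at the first switch time $l$, restricted to $l\le K$. The winners form a Markov chain, so by induction the $r$th generation corresponds in the same way to the $r$th switch. Summing over generations, for one tree and every bounded $g$,
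\begin{equation}\label{eq:many}
\E\Bigl\{\sum_{\text{open steps}}g(y_{i-1},z',j+i)\Bigm|Z_a\Bigr\}
=\E\Bigl\{\sum_{a<l\le K}I_l\,g(Z_{l-1},Z_l,l)\Bigm|Z_a\Bigr\}.
\end{equation}
The same holds for the subtree of any node. A switch to $z$ changes $W$ by $2Y(z)-1$, so $X$ is unbiased.

\emph{Cost.} Let $Q$ be the number of non-root nodes of one tree. By \eqref{eq:many}, $\E Q=\sum_{a<l\le K}\phi_l\le\Omega/a$. A tree uses at most $1+2Q$ answers, so $X$ uses at most $2a+2\Omega$ in expectation. The probe of the root needs a label with probability $1/(a+1)$. Each open step leads to at most two further draws, the fresh answer and the child's probe, and each needs a label only if it outscores $y_{i-1}$. Answers $l$ and $l+1$ of a path both outscore the first $l-1$ with probability $2/\{l(l+1)\}$. By \eqref{eq:many}, the further draws therefore need at most $2\sum_{l>a}2/\{l(l+1)\}=4/(a+1)$ labels in expectation. The $a$ trees and their root together need at most $6$.

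\emph{The size of a tree.} Let $\mu(z)$ be one plus the expected number of switches in $K$ further steps from the winner $z$. The subtree of any node $(z,j)$ has expected size at most $\mu(z)$. Apply the law of total variance recursively. It shows that $\Var(Q\mid Z_a)$ is the expected sum, over all nodes, of the conditional variance of the total expected subtree size of that node's children. If a node has $h$ children and probe $z'$, this total is at most $h\mu(z')$. Now $h^2=\sum_{i\le h}(2i-1)$, and the $i$th child has time at least $i$. So \eqref{eq:many} and Jensen's inequality give
\[
\E\Var(Q\mid Z_a)\le2\sum_{a<j\le K}j\,\E\{I_j\mu(Z_j)^2\}
\le2\sum_{a<j\le K}j\,\E\Bigl\{I_j\Bigl(\sum_{i=j}^{2K}I_i\Bigr)^2\Bigr\}
\le4\sum_{l=2}^{2K}\E\Bigl\{I_l\sum_{j\le i\le l}jR_jR_i\Bigr\}.
\]
Given $I_l=1$, we have $R_l=1$, and the earlier record indicators keep their law. Each $i<l$ then contributes at most $2$ to the conditional mean of the inner sum, and $i=l$ contributes at most $2l$. Hence $\E\Var(Q\mid Z_a)\le16\Omega$.

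\emph{The second moment.} By \eqref{eq:many}, Jensen's inequality, Lemma~\ref{lem:switch}(ii) and $1+2\log y\le2y$, we have $\E\{\E(Q\mid Z_a)^2\}\le2\Omega/a$. Since $\tv X$ is at most the average of $a$ conditionally independent copies of $Q$, we get $\E\tv X^2\le18\Omega/a$. Averaging over questions finishes the proof.
\end{proof}

\paragraph{The branching audit.} For $a$ of order $\max(1,V)$, the cost of $X$ times its second moment is $O(V)$, however many scales lie between $a$ and $K$. This is the step that removes the multilevel logarithm. The audit estimates $V$ from a small pilot, uses Proposition~\ref{prop:branch} above budget $a$, and uses ordinary paths below it.

\section{Learning where the noise is}\label{sec:learn}

For continuous scores, let $v_k(x)$ be $k^2$ times the variance, at question $x$, of the conditional mean of $W_k$ given the first answer. \citet{sb} define
\[
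\Gamma=\min_{w\ge0,\ \av w=1}\ \max_{k\le K}\av{v_k/w},
\]
with $0/0=0$. Here $w_x$ is the share of answers given to question $x$, relative to the uniform share. The conditional means of $W_k$ given each of the $k$ answers are independent, so $v_k(x)\le k\sigma_k^2(x)$, and hence $\Gamma\le\max_kk\vbar_k\le\sumw$. Their Theorem~6 shows that every valid audit has $\E N\gtrsim L(K/\eps+\Gamma/\eps^2)$, and that one audit has $\limsup_{\eps\to0}\eps^2\E N\le2\Gamma\log(2K/\delta)$ at each fixed law.

To work at finite precision we need a converse to $v_k\le k\sigma_k^2$. It lets disagreements between ordinary winners stand in for $v_k$.

\begin{lemma}[Influence controls variance]\label{lem:hardy}
If the scores at $x$ are continuous, then $k\sigma_k^2(x)\le16\,v_{\lceil k/2\rceil}(x)$ for every $k$.
\end{lemma}

\begin{proof}
Let $j=\lceil k/2\rceil$ and $r=j-1$, so that $2r+1\le k\le2j$. Let $t$ be minus the logarithm of an answer's score percentile. It is standard exponential, and for the winner of $k$ answers it has density $ke^{-kt}$. Put $f(t)=\E(Y\mid t)-p_j$. The centered conditional mean of $W_j$ given a first answer $(t,y)$ is
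\[
g(t,y)=e^{-rt}(y-p_j)+A(t),\qquad A(t)=\int_0^tre^{-r\tau}f(\tau)\,d\tau,
\]
and $\E g^2=v_j/j^2$. With $\bar g(t)=\E(g\mid t)$ and $B(t)=e^{rt}A(t)$, differentiation gives $B'=re^{rt}\bar g$ almost everywhere. Therefore
\[
y-p_j=e^{rt}g(t,y)-B(t),\qquad B(t)=\int_0^tre^{r\tau}\bar g(\tau)\,d\tau .
\]
Take second moments under the law of the winner of $k$ answers. The first term has second moment at most $k\E g^2$, because $k-2r\ge1$. The function $e^{-kt/2}B(t)$ is the convolution of $e^{-kt/2}$ with $re^{(r-k/2)t}\bar g(t)$ on the half-line. By Young's inequality the second term has second moment at most $k(2r/k)^2\E g^2\le k\E g^2$. Thus $\sigma_k^2\le\E(W_k-p_j)^2\le4kv_j/j^2$, and $k\le2j$ gives the claim.
\end{proof}

If $w$ attains $\Gamma$, the lemma gives $\av{k\sigma_k^2/w}\le16\Gamma$ for all $k\le K$. By Cauchy--Schwarz and $\sigma_k^2\le\sigma_k/2$,
\begin{equation}\label{eq:root}
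\av{\sqrt k\,\sigma_k}\le4\sqrt\Gamma,\qquad\vbar_k\le2\sqrt{\Gamma/k},\qquad V\le4\sqrt{K\Gamma}.
\end{equation}
For $0<\gamma\le s\le Kv$ and $v\le1/4$, let $\mathcal C(M,K,v,s,\gamma)$ be the laws of $\mathcal C(M,K,v,s)$ with $\Gamma\le\gamma$, and put
\[
J=\min\bigl\{s/\gamma,\ 1+\log K,\ 1+\log(Kv/\gamma)\bigr\}\ge1 .
\]

\begin{theorem}[Price of learning the allocation]\label{thm:learn}
The minimax cost over $\mathcal C(M,K,v,s,\gamma)$ is
\begin{equation}\label{eq:learn}
\asymp\ \frac{KL}\eps+\min(M,T)+\frac{\gamma(L+\log J)}{\eps^2}
+\min\Bigl\{sT,\ \sqrt{K\gamma}\,T,\ (K^2M\gamma T^2)^{1/3}\Bigr\}.
\end{equation}
One valid audit, told none of $v,s,\gamma$, attains this order on all of these classes.
\end{theorem}

The proof is in Appendices~\ref{app:learn} and~\ref{app:lower}. At $\gamma=s$ the extra constraint is void and \eqref{eq:learn} reduces to \eqref{eq:exact}.

\paragraph{Two further obstructions.} The number $J$ counts, up to a constant, the dyadic scales that can carry variance $\gamma$ at the same time. The band must exclude a deviation at each of them, which costs $\log J$. The last term is the cost of search. Suppose a small fraction of the questions occasionally produce a correct answer and the rest never do. An audit that knew which were which would pay little. One that does not know must spend answers on questions that have shown nothing but failures.

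\paragraph{An example.} Fix $\delta$ and take $K=1$, $M=\lceil1/\eps\rceil$, $v=1/4$, $s=\sqrt\eps$ and $\gamma=\eps$. The upper bound in \eqref{eq:old} is $\eps^{-3/2}$ up to logarithms, and the lower bound $K/\eps+\Gamma/\eps^2$ is $\eps^{-1}$. The true order is $\eps^{-4/3}$. In general, the search term is at most $\gamma T$ as soon as $\eps\le\gamma\sqrt L/(K\sqrt M)$. From that precision on, learning the allocation costs only a constant factor.

\paragraph{The allocation audit.} The audit behind the cube root doubles its sample size until a freshly checked allocation is good enough. It does not need an accurate variance at every question. A variance is badly estimated only when few disagreements are expected, and \eqref{eq:root} limits the total variance that such questions can hold.

\section{Related work}

\paragraph{Inference for scaling curves.} \citet{fitas} studies the best-of-$k$ curve for a population of questions, using record labels and disjoint score scales. The preprint \citet{which} finds the minimax variance in a population model with one label per question. On fixed benchmarks, \citet{cheng} prove sharp width rates for a single score when repeated runs of a task agree, and \citet{ye} gives variance-adaptive confidence regions for binomial mixtures. \citet{zhang} determine when pass@$k$ can be extrapolated from shallow samples, and give sequential intervals with asymptotic allocations. These results do not determine the cost of a best-of-$k$ band in terms of within-question variance.

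\paragraph{Monte Carlo and adaptive sampling.} Dyadic corrections are multilevel Monte Carlo \citep{giles}. Branching is an old device in simulation, and \citet{gh} combine it with multilevel sampling by splitting diffusion paths at fixed times. Identity \eqref{eq:many} is a many-to-one formula of the usual kind. What is new here is the offspring rule, which reuses one probe at every time at which it could cause a switch. Choosing a sample size from a variance pilot follows \citet{stein} and \citet{dklr}. \citet{lv} estimate the fraction of positive coins in a mixture by abandoning most coins early, and prove lower bounds against fully adaptive sampling. A cube root already appears in the minimax regret of adaptive stratified sampling, which \citet{cm} show to be $M^{1/3}n^{-4/3}$ up to logarithms for one mean and a fixed budget $n$. Their hard instances also use rare Bernoulli successes. Our term concerns fixed-width bands for a whole curve and has no logarithmic gap.

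\paragraph{The closest work.} The model, the classes $\mathcal C(M,K,v,s)$, the quantity $\Gamma$ and the label bound \eqref{eq:labels} are due to \citet{sb}. So are the ideas of measuring within-question variance by paired draws and of running two audits side by side. Lemma~\ref{lem:switch}(i) is a one-step relative of their coupling of nested winners. At fixed $\delta$, the lower half of \eqref{eq:exact} is theirs, and we reprove it to obtain the dependence on $\delta$. The contributions here are the matching upper bound, the sharper label count, Lemma~\ref{lem:hardy} and Theorem~\ref{thm:learn}.

\section{Discussion}

The three terms found by \citet{sb} are the whole cost in answers, and none of them carries a logarithm of $K$ or $1/\eps$. When the noise is concentrated on few questions the cost falls further, by the amount that \eqref{eq:learn} states. This answers their question about learning the allocation in its minimax form. Their Proposition~5 rules out optimality at every individual law.

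Several limits remain. For labels we have narrowed the gap to $O(D^3)$ but not closed it. Theorem~\ref{thm:learn} counts answers only, and neither theorem optimizes the number of question visits. Our constants are large and we report no experiments, so we do not claim that these audits beat the paired audit at precisions such as $\eps=1/32$.

\appendix

\section{Proofs: three tools}\label{app:tools}

The error of a vector estimate is measured in the maximum norm. The first tool is a standard inequality for processes of bounded variation; compare \citet[Section~2.11]{vdvw}.

\begin{lemma}\label{lem:max}
Independent finite random sequences $X^1,\dots,X^n$ of a common length satisfy
\[
\E\Bigl\lVert\sum_i(X^i-\E X^i)\Bigr\rVert_\infty^2\le16\sum_i\E\tv{X^i}^2 .
\]
\end{lemma}

\begin{proof}
By symmetrization the left side is at most $4\E\lVert\sum_i\epsilon_iX^i\rVert_\infty^2$, with independent random signs $\epsilon_i$. Given $X^i$, choose a position $\tau_i$ with probability proportional to the absolute increment there, counting the first term as an increment. Then $X^i$ is the conditional mean of the step sequence $\pm\tv{X^i}\ind\{k\ge\tau_i\}$, where the sign is that of the increment. By Jensen's inequality we may replace each $X^i$ by its step sequence. Condition on the steps and sort them by $\tau_i$. Every coordinate is now a partial sum of independent symmetric terms, and Doob's inequality gives the remaining factor $4$.
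\end{proof}

\begin{lemma}\label{lem:pilot}
\leavevmode
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Let $B_1,\dots,B_r$ be independent copies of a variable in $[0,1]$ with mean $\beta$, and let $\hat\beta=(1+\sum_iB_i)/r$. Then $\E\hat\beta=\beta+1/r$, $\E(\beta/\hat\beta)\le1$ and $\E(1/\hat\beta)\le2/(\beta+1/r)$.
\item Suppose $\E\tv X^2\le9\beta$, where $\beta=\Prb(X\ne0)$ is unknown. For $0<\eta\le1$, an unbiased estimate of $\E X$ with mean squared error at most $\eta^2$ can be computed from $O(1/\eta+\beta/\eta^2)$ independent copies of $X$ in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
With one more copy $B_{r+1}$ and $0/0=0$, symmetry gives $\E(\beta/\hat\beta)\le r\E(B_{r+1}/\sum_{i\le r+1}B_i)\le1$. Adding $1/(r\hat\beta)\le1$ gives the last claim of (i). For (ii), apply (i) to $\ind\{X\ne0\}$ with $r=\lceil1/\eta\rceil$, and then average $\lceil144\hat\beta/\eta^2\rceil$ fresh copies. By Lemma~\ref{lem:max} the mean squared error is at most $\eta^2\E(\beta/\hat\beta)$.
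\end{proof}

The third tool is the median trick. Suppose an odd number $r$ of independent estimates each have error at most $t$ with probability at least $3/4$. By Hoeffding's inequality, their coordinatewise median has error at most $t$ with probability at least $1-e^{-r/8}$.

\section{Proof of Theorem~\ref{thm:exact}(i)}\label{app:upper}

We estimate $\theta_1$ and the vector $(\theta_k-\theta_1)_{k\le K}$ separately, each to error $\eps/2$ with probability $1-\delta/2$. The band is the sum of the two estimates plus or minus $\eps$. Questions are drawn uniformly at random unless stated otherwise.

\subsection{The first budget}
If $M>T$, average $O(T)$ labels and apply Hoeffding's inequality. If $M\le T$, first record the label $c(x)$ of one answer at every question. Given this table, $X=Y-c(x)$ has mean $\theta_1-\av c$, and Lemma~\ref{lem:pilot}(ii) applies to it. Use the lemma with $\eta=\eps/4$, and take the median of $O(L)$ repetitions that share the table. Averaged over the table, $\Prb(X\ne0)$ equals $2\vbar_1$. In either case the expected numbers of answers and labels are $O\{\min(M,T)+L/\eps+\vbar_1T\}$, and $\vbar_1\le\min(V,\Phi)$.

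\subsection{One run for the differences}
Let $\eta=c\eps$ for a small universal $c$. Put $r=\lceil1/\eta\rceil$, $V^+=V+K/r$ and $\Phi^+=\Phi+H_K/r$. We describe a run that has error $O(\eta)$ with probability at least $3/4$, and uses $O(V^+/\eta^2)$ answers and $O(D^3\Phi^+/\eta^2)$ labels in expectation. For small enough $c$ the error bound is at most $\eps/2$. The median of $O(L)$ independent runs then proves the theorem.

\paragraph{Pilots.} Draw two paths of length $K$ at the same question and label their records. Let $W_k,W_k'$ be the labels of their winners. The variables
\[
\frac1{2K}\sum_{k\le K}(W_k-W_k')^2,\qquad\frac1{2H_K}\sum_{k\le K}\frac{(W_k-W_k')^2}k
\]
lie in $[0,1/2]$ and have means $V/K$ and $\Phi/H_K$. Apply Lemma~\ref{lem:pilot}(i) to each, with separate samples of $r$ pairs, and rescale. This gives independent estimates $\hat V\le K$ and $\hat\Phi$ with
\[
\E\hat V=V^+,\qquad\E(V/\hat V)\le1,\qquad\E\hat\Phi=\Phi^+,\qquad\E(1/\hat\Phi)\le2/\Phi^+ .
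\]
The pilots use $4rK$ answers and $4rH_K$ expected labels, which is within the allowance.

Let $b$ be the largest power of two not exceeding $\max[1,\min\{K,\hat V/(D^3\hat\Phi)\}]$, and let $a$ be the largest power of two not exceeding $\max(b,\hat V)$. Then $b\le a\le K$ and $a\ge\hat V/2$. Since $V^+/K\le\Phi^+$,
\begin{equation}\label{eq:cut}
\E(\hat V/b)\le2\E(\hat V/K+D^3\hat\Phi)\le4D^3\Phi^+ .
\end{equation}
We treat three ranges of budgets with fresh answers, skipping any that is empty. Each has error $O(\eta)$ with probability at least $11/12$, and the estimates are added along the curve.

We use one observation twice. The block $X=(W_k-W_d)_{d<k\le2d}$ needs $O(1)$ labels in expectation, namely those of $Z_d$ and the later records. Its variation $F=\tv X$ is its number of switches, so Lemma~\ref{lem:switch}(ii) gives $\E F^2\le3\E F\le3$. Combining this with $(\E F)^2\le\E F^2\,\Prb(F>0)$ gives $\E F^2\le9\Prb(X\ne0)$.

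\paragraph{Large budgets, $a<k\le K$.} Average $n=\lceil\hat V/(a\eta^2)\rceil$ copies of the branching estimate. By Proposition~\ref{prop:branch} and Lemma~\ref{lem:max}, the mean squared error for $(\theta_k-\theta_a)_k$ is $O(\eta^2)\E(V/\hat V)=O(\eta^2)$. Given the pilots, the expected number of answers is at most
\[
n(2a+24V)\le2K+24V+(2\hat V+48V)/\eta^2,
\]
and the expected number of labels is at most $6+6\hat V/(b\eta^2)$. By \eqref{eq:cut}, both are within the allowance on average.

\paragraph{Middle budgets, $b<k\le a$.} This range is nonempty only if $a\le\hat V$. For each power of two $d$ with $b\le d<a$, average $\lceil\eta^{-2}\sqrt{a/d}\rceil$ copies of the block $(W_k-W_d)_{d<k\le2d}$. By Lemma~\ref{lem:max} its root mean squared error is $O\{\eta(d/a)^{1/4}\}$, and these errors sum to $O(\eta)$. The answers number $O(a/\eta^2)=O(\hat V/\eta^2)$. The expected labels number $O(\sqrt{a/b}/\eta^2)=O\{\hat V/(b\eta^2)\}$, and \eqref{eq:cut} applies again.

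\paragraph{Small budgets, $1<k\le b$.} Write $b=2^h$, so that $1\le h<2^D$. Consider the following tasks, of which there are at most $3h$.
\begin{itemize}[leftmargin=*]
\item For each interval $[i_1,i_2]=[i2^l,(i+1)2^l]\subseteq[0,h]$ with integers $i,l\ge0$, estimate the mean of $W_{2^{i_2}}-W_{2^{i_1}}$.
\item For each $0\le i<h$, estimate the mean of the block $(W_k-W_{2^i})_{2^i<k\le2^{i+1}}$.
\end{itemize}
Solve them independently by Lemma~\ref{lem:pilot}(ii), at precision $\eta/\sqrt{D+1}$. For $k$ in block $i$, the binary expansion of $i$ writes $\theta_k-\theta_1$ as a sum of at most $D$ scalar targets and one coordinate of the block target. The scalar errors are independent and centered, so the error over block $i$ has root mean square at most $2\eta$. It is thus at most $4\eta$ with probability at least $3/4$. Take the median of $O(D)$ repetitions, so that each block fails with probability at most $2^{-D}/12$, and use a union bound over the $h$ blocks.

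A task's variable is nonzero only if a switch occurs in its range of times, and each time lies in the range of at most $D+1$ tasks. By \eqref{eq:sums}, the probabilities $\beta$ of the tasks sum to at most $6(D+1)\Phi$. Given the pilots, the expected number of paths is therefore
\[
O\bigl\{D\,(h\sqrt D/\eta+D^2\Phi/\eta^2)\bigr\}=O(D^3\Phi^+/\eta^2).
\]
Each path needs $O(1)$ labels in expectation. Its length is at most $b$, and $b\le\hat V/(D^3\hat\Phi)$ because $b>1$. The pilots are independent, so the expected number of answers is $O(\Phi^+/\eta^2)\,\E\hat V\,\E(1/\hat\Phi)=O(V^+/\eta^2)$. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:learn}}\label{app:learn}

We construct a valid audit that satisfies, on $\mathcal C(M,K,v,s,\gamma)$,
\begin{equation}\label{eq:second}
\E N\lesssim KM+\frac{KL}\eps+\frac{\gamma(L+\log J)}{\eps^2}+U,\qquad U=(K^2M\gamma T^2)^{1/3}.
\end{equation}
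This suffices. Run it and the audit of Theorem~\ref{thm:exact} on separate answers, each at level $\delta/2$ and one answer at a time in turn, and return the first band to finish. The result is valid by a union bound, and it costs at most twice the smaller cost, plus one. If the last minimum in \eqref{eq:learn} is $sT$ or $\sqrt{K\gamma}\,T$, use Theorem~\ref{thm:exact}(i) and \eqref{eq:root}. Otherwise $U\le\sqrt{K\gamma}\,T$. The identity $U^3=KM(\sqrt{K\gamma}\,T)^2$ then gives $KM\le U$, and \eqref{eq:second} applies.

\subsection{Error under a given allocation}
In this appendix $a$ ranges over the powers of two up to $K$, so $\sum_aa\le2K$. The blocks $\mathcal K_1=\{1,2,3\}$ and $\mathcal K_a=\{2a,\dots,4a-1\}$, $a\ge2$, cover all budgets. Put
\[
u_a(x)=a\sigma_a^2(x),\qquad\mathcal W=\{w:w\ge1/2,\ \av w=1\},\qquad G_a(w)=\av{u_a/w}.
\]
Given $w\in\mathcal W$ and an integer $n\ge4K$, generate $\lceil nw_x\rceil+4K$ answers at each question, at most $3nM$ in all. For each $a$, cut from these same answers $\lceil nw_x/(4a)\rceil$ disjoint paths of length $4a$. For $k\in\mathcal K_a$, let $\hat\theta_k$ average $W_k$ first over those paths and then over questions. We claim that for a universal $c_0>0$,
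\begin{equation}\label{eq:block}
\Prb\Bigl\{\max_{k\in\mathcal K_a}|\hat\theta_k-\theta_k|>\eps\Bigr\}\le2f_n\{G_a(w)+a\eps\},\qquad f_n(z)=e^{-c_0nM\eps^2/z},\quad f_n(0)=0.
\end{equation}

Let $k_0=\min\mathcal K_a$. The winner of $2a$ answers is the winner of one half, so $p_{2a}\le2p_a$ and $1-p_{2a}\le2(1-p_a)$. Hence $\sigma_{k_0}^2\le4\sigma_a^2$. By Lemma~\ref{lem:switch}, the number $F$ of switches at times in $(k_0,4a)$ has $\E F\le8\sigma_a^2$ and $\E F^2\le4\E F$. So $X=(W_k-p_{k_0}(x))_{k\in\mathcal K_a}$ has $\E\tv X^2\lesssim\sigma_a^2(x)$.

The error on $\mathcal K_a$ is a sum of independent centered vectors $\zeta_i$, one per path, of norm at most $B=8a/(nM)$. By Lemma~\ref{lem:max}, both $\sum_i\E\lVert\zeta_i\rVert^2$ and $\E\lVert\sum_i\zeta_i\rVert^2$ are $O\{G_a(w)/(nM)\}$. Bernstein's inequality in a normed space \citep{yur} states that for such vectors and a universal $c>0$,
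\[
\Prb\Bigl\{\Bigl\lVert\sum_i\zeta_i\Bigr\rVert\ge\E\Bigl\lVert\sum_i\zeta_i\Bigr\rVert+t\Bigr\}\le\exp\Bigl\{-\frac{ct^2}{\sum_i\E\lVert\zeta_i\rVert^2+Bt}\Bigr\}.
\]
If the expected norm is at most $\eps/2$, take $t=\eps/2$ to get \eqref{eq:block}. Otherwise $nM\eps^2/G_a(w)=O(1)$, and the right side of \eqref{eq:block} exceeds one when $c_0$ is small.

\subsection{The audit and its validity}
Let $n_0$ be the least power of two with $n_0\ge4K$ and $n_0M\ge48KL/\eps$. Round $r=0,1,\dots$ uses $n=2^rn_0$ and fresh answers.
\begin{enumerate}[leftmargin=*]
\item Draw $n$ answers at each question. For each $a$, cut them into $n/(2a)$ pairs of paths of length $a$. Let $\hat u_a(x)$ be $a^2/n$ times the number of pairs whose winners have different labels. Repeat with new answers to get an independent copy $\check u_a(x)$. Both have mean $u_a(x)$ and variance at most $a^2u_a(x)/n$.
\item Put $\hat G_a(w)=\av{\hat u_a/w}$ and $\check G_a(w)=\av{\check u_a/w}$. Let $\hat w$ minimize $\sum_af_n\{24\hat G_a(w)\}$ over the compact set $\mathcal W$.
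\item If $\sum_af_n\{2\check G_a(\hat w)+2a\eps\}\le\delta/4$, compute $\hat\theta$ from fresh answers with allocation $\hat w$, return $\hat\theta_k\pm\eps$ and stop.
\end{enumerate}
Since $\check G_a\le a$, the audit stops by a deterministic round.

Given $\hat w$, the variable $\check G_a(\hat w)$ is a sum of independent terms in $[0,2a^2/(nM)]$ with total mean $G_a(\hat w)$. The inequality $G_a(\hat w)\le2\check G_a(\hat w)+a\eps$ is trivial if $G_a(\hat w)\le a\eps$. Otherwise, by Chernoff's bound, it fails with probability at most $\exp\{-nM\eps/(16a)\}\le\delta^{3\cdot2^rK/a}$. These probabilities sum over $a$ and $r$ to at most $\delta^3/(1-\delta^3)^2\le\delta/2$. When none of the failures occurs, the stopping rule and \eqref{eq:block} bound the conditional probability of a miss by $\delta/2$. The audit is thus valid at every law.

\subsection{Its cost}
Fix a law in the class and a round, and define
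\[
\xi_a=\av{(\hat u_a-2u_a)_++(u_a-2\hat u_a)_++(\check u_a-2u_a)_+}.
\]
Each positive part has mean at most $u_a$. When $u_a>0$, each is also at most the squared estimation error divided by $u_a$, so it has mean at most $a^2/n$. Its mean is therefore at most $a\sqrt{u_a/n}$. By \eqref{eq:root}, $\E\sum_a\xi_a\le24K\sqrt{\gamma/n}$, so with probability at least $3/4$,
\begin{equation}\label{eq:xi}
\sum_a\xi_a\le y:=96K\sqrt{\gamma/n}.
\end{equation}
For every $w\in\mathcal W$, the bound $1/w\le2$ gives
\[
\hat G_a\le2G_a+2\xi_a,\qquad G_a\le2\hat G_a+2\xi_a,\qquad\check G_a\le2G_a+2\xi_a\le4\hat G_a+6\xi_a .
\]
Let $w^*\in\mathcal W$ be the average of the uniform allocation and one that attains $\Gamma$. By Lemma~\ref{lem:hardy}, $G_a(w^*)\le32\min(\gamma,a\vbar_a)$. Since $f_n$ is increasing, $f_n(z_1+\dots+z_l)\le\sum_if_n(lz_i)$. Using this and the choice of $\hat w$,
\begin{align*}
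\sum_af_n\{2\check G_a(\hat w)+2a\eps\}
&\le\sum_a\bigl[f_n\{24\hat G_a(w^*)\}+f_n(36\xi_a)+f_n(6a\eps)\bigr]\\
&\le\sum_a\bigl[f_n\{96G_a(w^*)\}+2f_n(96\xi_a)+f_n(6a\eps)\bigr].
\end{align*}

The ratio $f_n(z)/z$ increases for $z\le c_0nM\eps^2$. Hence $\sum_af_n(z_a)\le f_n(z)\sum_az_a/z$ whenever $\max_az_a\le z\le c_0nM\eps^2$. Moreover,
\[
\sum_a\min(1,a\vbar_a/\gamma)\lesssim J .
\]
Indeed, there are at most $1+\log_2K$ terms. The bound $\vbar_a\le v$ makes the sum at most $3+\log_2(Kv/\gamma)$. Finally, $\sum_aa\vbar_a\le2\sumw\le2s$, as one sees by charging $a$ to the indices $j\in(a/2,a]$ in $\sumw$.

Suppose now that \eqref{eq:xi} holds and that
\begin{equation}\label{eq:enough}
nM\eps^2\ge C\{\gamma(L+\log J)+Ly+LK\eps\}
\end{equation}
for a large universal $C$. The sum in the stopping rule is then at most a constant times $Jf_n(3072\gamma)+f_n(96y)+f_n(6K\eps)$, and hence at most $\delta/4$. The requirement $nM\eps^2\gtrsim Ly$ is equivalent to $nM\gtrsim U$. So \eqref{eq:enough} holds once $nM$ exceeds a constant multiple of the right side of \eqref{eq:second}. From then on, each round stops with conditional probability at least $3/4$, while the cost per round only doubles. Since $n_0M\lesssim KM+KL/\eps$, this proves \eqref{eq:second}. \qed

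\section{Proofs of the lower bounds}\label{app:lower}

We may reveal every label for free. It suffices to bound the minimax cost below by a constant times each term separately. Write $\kl$ for the Bernoulli divergence, and recall that $\kl(q,q')\le(q-q')^2/\{q'(1-q')\}$.

Say that a question has \emph{rate} $q$ if an answer is correct with probability $q$, correct answers have uniform scores on $[2,3]$, and incorrect ones have uniform scores on $[0,1]$. Then $p_k=1-(1-q)^k\le kq$.

\subsection{The terms $KL/\eps$ and $\gamma T$}
Give every question the rate $q=\gamma/K^2$. Then $\vbar_k\le\gamma/K\le v$ and $\Gamma\le\sumw\le\gamma$, so the law is in the class. The alternative rate $q'=q+8\eps/K$ has $Kq'\le1/2$, and it raises $\theta_K$ by at least $8\eps(1-Kq')\ge4\eps$. A valid audit must distinguish the two laws with both error probabilities at most $\delta$. The change-of-measure inequality \citep[Lemma~1]{kcg} then gives $\E N\cdot\kl(q,q')\ge\kl(1-\delta,\delta)\gtrsim L$. Since $\kl(q,q')\le128\eps^2/(\gamma+8K\eps)$,
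\begin{equation}\label{eq:twopoint}
\E N\gtrsim KL/\eps+\gamma T .
\end{equation}
The argument allows $\gamma=0$. For Theorem~\ref{thm:exact}, take $\gamma=s$.

\subsection{Hidden questions}

\begin{lemma}\label{lem:hidden}
Let $0<q\le1$, $p=1-(1-q)^K$, $4\eps/p\le\alpha\le1/4$ and $M\ge24\alpha p^2T$. Consider the laws in which at most $2\alpha M$ questions have rate $q$ and the others have rate $0$. Every valid audit has $\E N\gtrsim\alpha p^2T/q$ at one of them.
\end{lemma}

\begin{proof}
Let $\bar N$ be the largest expected cost over these laws, assumed finite. Put $\Delta=4\eps/p\le\alpha$. Under the prior $\Pi$, each question independently has rate $q$ with probability $\alpha$ and rate $0$ otherwise. Under $\Pi'$ the probability is $\alpha'=\alpha+\Delta\le1/2$. By Chernoff's bound, under either prior the fraction of questions of rate $q$ is less than $\Delta/4$ from its mean, except with probability at most $2\exp\{-M\eps^2/(6\alpha p^2)\}\le2\delta^4\le\delta/32$.

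Truncate the audit at $n=\lfloor32\bar N\rfloor$ answers. Let $E$ be the event that it finishes and its interval for $\theta_K$ contains a point below $p(\alpha+\Delta/4)$. Validity and Markov's inequality give $\Pi(E)\ge1-\delta/32-\delta-1/32\ge2/3$. Under $\Pi'$, outside the exceptional event, $\theta_K$ exceeds $p(\alpha+3\Delta/4)$, which is $2\eps$ higher. Hence $\Pi'(E)\le\delta+\delta/32\le4\delta/3$. The divergence between the two laws of the truncated transcript is thus at least $\kl(2/3,4\delta/3)\gtrsim L$.

We bound the same divergence by the chain rule. The priors are products, so the posterior at a question depends only on the answers drawn there, whatever the sampling rule. After a success at that question, the two posteriors agree. After failures only, let $\pi\le\pi'$ be the posterior probabilities of rate $q$. Then $\pi\le\alpha$ and $\pi'\le1/2$. Their odds ratio equals the prior odds ratio, so
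\[
\frac{\pi'}\pi\le\frac{\alpha'(1-\alpha)}{\alpha(1-\alpha')}\le1+\frac{2\Delta}\alpha,
\]
unless both vanish, in which case the answer contributes nothing. Given its label, a score has the same law under both priors. The next answer therefore contributes at most
\[
\kl(q\pi,q\pi')\le2q\pi(2\Delta/\alpha)^2\le128\,q\eps^2/(\alpha p^2).
\]
Summing over at most $n$ answers proves the lemma.
\end{proof}

\paragraph{The term $\min(M,T)$.} Take $q=p=1$ and $\alpha=\min\{1/4,M/(24T)\}$. The laws of the lemma have no within-question variance, so they belong to every class. If $\alpha\ge4\eps$, the lemma gives $\E N\gtrsim\alpha T\asymp\min(M,T)$. Otherwise $\alpha T<4L/\eps$, and \eqref{eq:twopoint} gives the same bound. This completes the proof of Theorem~\ref{thm:exact}.

\paragraph{The search term.} The last term of \eqref{eq:learn} is $5uT$, where
\[
u=\tfrac15\min\bigl\{s,\ \sqrt{K\gamma},\ (K^2M\gamma/T)^{1/3}\bigr\}.
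\]
If $u<\max(\gamma,8K\eps)$, then \eqref{eq:twopoint} already covers it. Otherwise put
\[
\alpha=\frac\gamma{4u}\le\frac14,\qquad\rho=\frac{4u^2}{K\gamma}\le1,\qquad q=\frac\rho K,
\]
so that $K\alpha\rho=u$ and $\rho/2\le p\le\rho$. Then $\alpha p\ge u/(2K)\ge4\eps$ and $24\alpha p^2T\le96u^3T/(K^2\gamma)\le M$, so Lemma~\ref{lem:hidden} applies. Its laws have $\vbar_k\le2\alpha\rho\le s/K\le v$ and $\sumw\le2u\le s$. Allocating equally among the questions of rate $q$, where $v_k\le k\sigma_k^2\le K\rho$, gives $\Gamma\le(2\alpha)^2K\rho=\gamma$. These laws are therefore in the class, and the lemma gives $\E N\gtrsim K\alpha\rho T=uT$.

\subsection{The term $\gamma\log J/\eps^2$}
If $J<20$, this term is covered by \eqref{eq:twopoint}. Otherwise let $h=\lfloor J\rfloor-1$. By the definition of $J$, there are distinct powers of two $k_1,\dots,k_h$ in $[\max(1,\gamma/v),K]$. At every question, let the score be $-t$ with $t$ standard exponential. Let the answer be correct with probability $\rho_i=\gamma/(2k_i)\le v/2$ when $t\in[1/k_i,2/k_i)$, and incorrect outside these disjoint bands. Then
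\[
p_k=\sum_i\rho_i(e^{-k/k_i}-e^{-2k/k_i})\le\min\Bigl\{v,\sum_i\rho_ie^{-k/k_i}\Bigr\}.
\]
It follows that $\vbar_k\le v$ and $\sumw\le\sum_i\rho_ik_i=h\gamma/2\le s$. Also $\Gamma\le\max_kkp_k\le\gamma$, because $ze^{-z}\le2\int_{z/2}^ze^{-t}dt$ and the intervals $(z/2,z]$ with $z=k/k_i$ are disjoint. So this law $P$ is in the class.

The alternative $P_i$ adds $10\eps$ to $\rho_i$, which moves $\theta_{k_i}$ by $10\eps(e^{-1}-e^{-2})>2\eps$. Write its likelihood ratio for one answer as $1+\ell_i$. The $\ell_i$ have mean zero under $P$ and disjoint supports. Band $i$ has probability at most $1/k_i$, so
\[
\E_P\ell_i^2\le\frac{100\eps^2}{k_i\rho_i(1-\rho_i)}\le\frac{400\eps^2}\gamma .
\]
Assume $\E_PN<\infty$ and put $n=\lfloor4\E_PN\rfloor$. The event that the audit finishes within $n$ answers and covers the curve of $P$ has probability at least $1/2$ under $P$, and at most $1/4$ under each $P_i$. All questions have the same law, so this event depends only on $n$ independent answers and the audit's own randomness. The chi-square divergence of $h^{-1}\sum_iP_i^{\otimes n}$ from $P^{\otimes n}$ is at least four times the squared total variation distance. Hence
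\[
\frac14\le\frac1{h^2}\sum_{i,j}(1+\E_P\ell_i\ell_j)^n-1\le\frac1h\,e^{400n\eps^2/\gamma}.
\]
Since $h/4\ge\sqrt J$ for $J\ge20$, we get $\E_PN\gtrsim\gamma\log J/\eps^2$. This completes the proof of Theorem~\ref{thm:learn}. \qed

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.50684(2027)]{which}
Which response should we label? Evaluating best-of-$N$ across generation budgets. arXiv:2612.50684, 2027.

\bibitem[Carpentier and Munos(2012)]{cm}
A.~Carpentier and R.~Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

\bibitem[Cheng et~al.(2026)]{cheng}
Y.~Cheng, R.~Du, Z.~Liu, Q.~Chen, H.~Lyu, Y.~Wei, Y.~Zeng and B.~Lin. Cost-efficient LLM evaluation: a framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140, 2026.

\bibitem[Dagum et~al.(2000)]{dklr}
P.~Dagum, R.~Karp, M.~Luby and S.~Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 29:1484--1496, 2000.

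\bibitem[Fitas(2026)]{fitas}
R.~Fitas. The geometry of AI validation: from structural blindness to reusable audits. arXiv:2608.21496, 2026.

\bibitem[Giles(2015)]{giles}
M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24:259--328, 2015.

\bibitem[Giles and Haji-Ali(2022)]{gh}
M.~B. Giles and A.-L. Haji-Ali. Multilevel path branching for digital options. arXiv:2209.03017, 2022.

\bibitem[Kaufmann et~al.(2016)]{kcg}
E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17:1--42, 2016.

\bibitem[Lee and Valiant(2019)]{lv}
J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228, 2019.

\bibitem[R\'enyi(1962)]{renyi}
A.~R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont-Ferrand}, 8:7--13, 1962.

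\bibitem[Sarkar and Baichoo(2026)]{sb}
S.~Sarkar and S.~Baichoo. Cheap to draw, expensive to trust: certifying test-time scaling curves. arXiv:2609.40190, 2026.

\bibitem[Stein(1945)]{stein}
C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics}, 16:243--258, 1945.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Ye(2026)]{ye}
K.~Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

\bibitem[Yurinskii(1976)]{yur}
V.~V. Yurinskii. Exponential inequalities for sums of random vectors. \emph{Journal of Multivariate Analysis}, 6:473--499, 1976.

\bibitem[Zhang et~al.(2026)]{zhang}
J.~Zhang, X.~Wen and Y.~Chen. Statistical limits and adaptive estimation of pass@$N$. arXiv:2612.08876, 2026.

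\end{thebibliography}
\end{document}
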